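# Sharp bounds on unattained infima over a fixed semi-algebraic set using volumes at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a closed semi-algebraic set $\mathcal X\subset\mathbb R^n$, defined over $\mathbb Q$, whose dimension outside large balls is $m\ge2$. We prove that the largest algebraic degree of a finite unattained infimum over $\mathcal X$, among integer polynomials of degree at most $d$, is asymptotic to $\omega(\mathcal X)d^{m-1}$. The constant $\omega(\mathcal X)$ is a supremum of volumes of divisors at infinity, and it is always positive. For coefficient bitsize $\tau$ at least a constant multiple of $d$, the worst-case bit bound has order $d^{m-1}\tau$. Thus, for a fixed feasible set, the exponent $n^2$ in the bounds of El Hilany and Tsigaridas can be lowered to $m-1$, and for no such set can it be lowered further.

We compute the constant for two families. For generic constraints it is the product of the degrees of the equations. For funnel-shaped sets it can be transcendental, and for funnels in $\mathbb R^3$ it detects Nagata's inequality for plane curves.

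## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be a closed semi-algebraic set defined over $\mathbb Q$, and let $F\in\mathbb Z[x]$. When $f^*:=\inf_{\mathcal X}F$ is finite, it is an algebraic number. We study the case where no point of $\mathcal X$ attains it.

**Problem 1.** Keep $\mathcal X$ fixed, and let $F$ range over the polynomials of degree at most $d$ and bitsize at most $\tau$ that have a finite unattained infimum. How large can the degree of $f^*$ be? How close to zero can a nonzero $f^*$ be?

For minima on compact components, Jeronimo, Perrucci and Tsigaridas [11] give degree and bit bounds that grow like $d^n$. Nie and Ranestad [18] count the critical points of a generic problem. With $r$ equations of degrees $d_1,\dots,d_r$, their count is asymptotic to $d_1\cdots d_r\,d^{n-r}$.

El Hilany and Tsigaridas [7] treat unattained infima through asymptotic critical values, building on [9, 10]. Under smoothness assumptions on the constraints, they bound the degree of $f^*$ by $\mathcal O((nrd)^{n^2})$. They also obtain $2^{-\eta}\le|f^*|\le2^\eta$, where $\eta$ again carries the exponent $n^2$. For $\mathcal X=\mathbb R^n$, their estimates are $\mathcal O(d^{n-1})$ for the degree and $\eta=\widetilde{\mathcal O}(nd^{n-1}\tau+n^2)$. Quantifier elimination [1] yields bounds of the form $d^{\mathcal O(n)}$ without a precise exponent.

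A worst-case example would not tell us whether these bounds can be improved on a given feasible set. We answer this for each set separately, and for the degree we also find the leading constant. To our knowledge, no asymptotic formula of this kind appears in the literature.

### 1.1 Presentation of the results

Put $\rho:=1+\|x\|^2$. The Zariski closures over $\mathbb Q$ of the sets $\mathcal X\cap\{\rho>R\}$ stabilize as $R$ grows. The dimension $m$ of the stable closure is the *dimension at infinity* of $\mathcal X$. Its $m$-dimensional irreducible components are the *main components*, and $\delta$ is the largest of their degrees.

Let $D_{\mathcal X}(d)$ be the largest degree of a finite unattained infimum over $\mathcal X$ of an integer polynomial of degree at most $d$. In Definition 5 we introduce the *volume at infinity* $\omega(\mathcal X)$. It measures how many independent functions the polynomials of degree $d$ induce on a divisor through which $\mathcal X$ escapes to infinity.

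**Theorem 1.** *Let $\mathcal X$ be a closed semi-algebraic set, defined over $\mathbb Q$, with $m\ge2$. Then $0<\omega(\mathcal X)\le\delta$ and, as $d\to\infty$,*
$$(\omega(\mathcal X)-o(1))\,d^{m-1}\ \le\ D_{\mathcal X}(d)\ \le\ \omega(\mathcal X)\,d^{m-1}+\mathcal O(d^{m-2}).$$

**Theorem 2.** *Let $\mathcal X$ be as in Theorem 1.*

1. *If $F$ has degree at most $d$, bitsize at most $\tau$, and a finite unattained infimum $f^*\ne0$, then $2^{-\eta}\le|f^*|\le2^\eta$ with $\eta=\mathcal O(d^{m-1}(\tau+d))$.*
2. *Let $0<\gamma<2^{1-m}\omega(\mathcal X)$. There is a constant $C$ such that, whenever $d\ge C$ and $\tau\ge Cd$, some such $F$ satisfies $0<f^*\le2^{-\gamma d^{m-1}\tau}$.*

Neither theorem assumes smoothness. The lower bounds hold on every $\mathcal X$, so no hypothesis on the feasible set, such as convexity or non-degeneracy, brings the exponent below $m-1$.

Unlike the bounds of [7], ours are not uniform in the constraints: the implied constants depend on $\mathcal X$, and we do not estimate them. Theorem 2 determines the bit bound only up to a constant factor.

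#### Generic constraints

We call $g_1,\dots,g_s$ *transversal at infinity* if every subfamily of their leading forms has independent gradients at each of its nonzero common complex zeros. For fixed degrees, this holds on a nonempty Zariski open set of coefficients.

**Theorem 3.** *Let $g_1,\dots,g_s\in\mathbb Q[x]$ be transversal at infinity, and let $r\le n-2$. If*
$$\mathcal X=\{g_1=\dots=g_r=0,\ g_{r+1}\ge0,\dots,g_s\ge0\}$$
*is unbounded, then $m=n-r$ and $\omega(\mathcal X)=\deg g_1\cdots\deg g_r$.*

In particular $\omega(\mathbb R^n)=1$ for $n\geq2$. So, for fixed $n$ and unattained infima, the unconstrained estimates of [7] have the correct exponent.

#### Funnel-shaped sets

In general, no Bézout number or mixed volume of lattice polytopes gives the sharp constant.

**Theorem 4.**

1. *There is a closed semi-algebraic set $\mathcal X\subset\mathbb R^{38}$, defined over $\mathbb Q$, for which*
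$$\lim_{d\to\infty}\frac{D_{\mathcal X}(d)}{d^3}=\frac{10177-48\ln2}{1024}.$$
2. *Let $\alpha\in\mathbb R^2$ be an algebraic point with conjugates $\alpha_1,\dots,\alpha_r$, and let $\mathcal X=\{(x,y)\in\mathbb R^2\times[1,\infty):\|x-\alpha\|\le1/y\}$. Then $\omega(\mathcal X)\le r/(1+\sqrt r)^2$. Equality holds if and only if every complex plane curve $\Gamma$ satisfies $\sqrt r\,\deg\Gamma\ge\sum_i\operatorname{mult}_{\alpha_i}\Gamma$.*

The last condition is the non-strict form of the inequality in Nagata's conjecture [17], imposed here at the conjugates of $\alpha$.

### 1.2 Organization and proof strategies

In §2 we define $\omega(\mathcal X)$. The use of real divisors at infinity to study bounded polynomials is due to Plaumann and Scheiderer [19], and our volume is an analogue of the restricted volume of [6].

The upper bounds are in §3. As in the tangency method of Hà and Phạm [8], we minimize on large spheres. We first tilt $F$ by $m-1$ parameters. The minimizers then sweep out one side of a divisor at infinity, whose function field contains $f^*$.

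In §4 we go in the opposite direction, from a divisor to objectives with complicated infima. The small infima use a chain of powers like the examples in [11].

In §5 we compute $\omega$. Irrational and transcendental volumes are known in algebraic geometry [4, 12, 13, 2], and we borrow from that work the use of the cone of an abelian surface. The Appendix states the main results that we quote.

### 1.3 Notation

Varieties are defined and irreducible over $\mathbb Q$, but may be reducible over $\mathbb C$. Dimensions of spaces of functions are taken over $\mathbb Q$. For a divisor $L$, we write $\mathcal L(L)$ for the space of rational functions $\phi$ with $\operatorname{div}\phi+L\ge0$, and $h^0(L)$ for its dimension. The bitsize of a polynomial is the binary logarithm, $\lg$, of the largest absolute value of a coefficient. We assume $m\ge2$ unless stated otherwise.

## 2 Divisors at infinity and their volumes

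### 2.1 The volume at infinity

Let $V$ be a main component. Consider a smooth variety $Y$ and a smooth prime divisor $E\subset Y$ such that $Y\setminus E$ is an open subset of $V$ and $\operatorname{ord}_E\rho<0$. A point $q\in E(\mathbb R)$ is *accessible* if, near $q$, at least one of the two sides of $E(\mathbb R)$ in $Y(\mathbb R)$ lies in $\mathcal X$. If such a point exists, then $E$ is a *divisor at infinity* of $\mathcal X$.

The accessible points form an open subset of $E(\mathbb R)$, so they are Zariski dense in $E$. We may therefore shrink $Y$ to any Zariski open subset that meets $E$.

Let $P_d\subset\mathbb Q[V]$ consist of the restrictions of polynomials of degree at most $d$. Let $B_d(E)\subset P_d$ consist of those with no pole along $E$, and let $R_d(E)$ be the image of $B_d(E)$ in $\mathbb Q(E)$.

**Definition 5.** We set
$$\operatorname{vol}(E):=\lim_{d\to\infty}\frac{(m-1)!\,\dim R_d(E)}{d^{m-1}},\qquad\omega(\mathcal X):=\sup_E\operatorname{vol}(E),$$
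where $E$ runs over the divisors at infinity of $\mathcal X$.

To see that the limit exists, compactify $Y$ to a smooth projective variety in which $\overline E$ is smooth. Let $\Theta$ be an effective divisor, not containing $\overline E$, that bounds the poles of $x_1,\dots,x_n$ along all other prime divisors. Then $R_d(E)\subset\mathcal L(dA)$ for any ample divisor $A\ge\Theta|_{\overline E}$, so Theorem 13 applies.

**Lemma 6.** *We have $\sum_{j<d}\dim R_j(E)\le\dim P_d/B_d(E)$. Consequently $\omega(\mathcal X)\le\delta$.*

*Proof.* Some coordinate, say $x_1$, has a pole along $E$. For each $j<d$, lift a basis of $R_j(E)$ to $B_j(E)$ and multiply it by $x_1^{d-j}$. A nontrivial combination of the $j$-th group has a pole of order exactly $(d-j)|\operatorname{ord}_Ex_1|$. Hence all these elements are independent modulo $B_d(E)$. The second claim follows from $\dim P_d\sim\deg V\cdot d^m/m!$. ∎

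### 2.2 Charts at infinity

**Definition 7.** A *chart of type $(k,\mu)$* consists of a divisor at infinity $E$ and polynomials $a_1,\dots,a_{m-1},b\in\mathbb Q[x]$ of degree at most $k$, with $\operatorname{ord}_Eb\le0$. We require that the functions $u_j=a_j/b$ restrict to a transcendence basis of $\mathbb Q(E)$, and that $[\mathbb Q(E):\mathbb Q(u)]=\mu$.

**Lemma 8.** *Fix a chart of type $(k,\mu)$ and a function $\theta\in\mathbb Q[x,1/\rho]$ with no pole along $E$. There is a nonempty open set $U\subset\mathbb R^{m-1}$ with the following property. For every rational $c\in U$ there is $q\in E(\mathbb R)$ with $u(q)=c$, at which $\theta$ is regular, such that $\alpha:=\theta(q)$ and $v_j:=\rho\,(a_j-c_jb)$ satisfy:*

1. *For every $t\in\mathbb R^{m-1}$ there is a sequence in $\mathcal X$ along which $\rho\to\infty$, $v\to t$ and $\theta\to\alpha$.*
2. *$[\mathbb Q(\alpha):\mathbb Q]\le\omega(\mathcal X)\,(k+2)^{m-1}$.*

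*Proof.* Shrink $Y$ so that $E=\{z=0\}$, the map $(u,z):Y\to\mathbb A^m$ is étale, and $\theta$ and $1/\rho$ are regular. We may also assume that $\rho b=\epsilon z^{-l}$, with $l\ge1$ and $\epsilon$ invertible. Let $U$ be the image under $u$ of the accessible points.

Given a rational $c\in U$, choose an accessible $q$ over it. It determines a closed point $\bar q$ of $Y$. Remove from $Y$ the other closed points over $(c,0)$, and put
$$Y':=\{(p,T)\in Y\times\mathbb A^{m-1}:\ u(p)-c=z(p)^l\,T\}.$$
By base change, $(T,z):Y'\to\mathbb A^m$ is étale. Thus $Y'$ is smooth, $E':=\{z=0\}=\bar q\times\mathbb A^{m-1}$ is a smooth prime divisor, and $Y'\setminus E'=Y\setminus E$. All the points $(q,T)$ with $T$ real are accessible. On $E'$ we have $\theta=\alpha$, $1/\rho=0$ and $v=\epsilon(q)T$. This proves (1).

Since $\rho$ divides $v_1$, the function $g=\theta v_1^{h}$ is a polynomial for some $h$. The products $g^iv_1^{e_1}\cdots v_{m-1}^{e_{m-1}}$ with $0\le i<[\mathbb Q(\alpha):\mathbb Q]$ have linearly independent restrictions to $E'$. Counting those of degree at most $d$ gives $\operatorname{vol}(E')\ge[\mathbb Q(\alpha):\mathbb Q]/(k+2)^{m-1}$. ∎

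**Proposition 9.**

1. *Charts exist, and $\omega(\mathcal X)$ is the supremum of $\mu/k^{m-1}$ over all of them. In particular $\omega(\mathcal X)>0$.*
2. *Let $0<\nu<\omega(\mathcal X)$. There are an integer $k$, polynomials $v_1,\dots,v_{m-1},w\in\mathbb Z[x]$ of degree at most $k$ with $v_1=\rho w$, a function $\theta\in\mathbb Q[x,1/\rho]$, and a real algebraic number $\alpha$ of degree $S>1+\nu k^{m-1}$, for which the conclusion of Lemma 8(1) holds.*

*Proof. Existence.* Choose a hypersurface $\Sigma$ of a main component $V$, containing the singular locus, such that $\mathcal X_0:=(\mathcal X\cap V)\setminus\Sigma$ is a union of connected components of $(V\setminus\Sigma)(\mathbb R)$. The set $\mathcal X_0$ is unbounded. By resolution of singularities, $V\setminus\Sigma$ is the complement of a strict normal crossings divisor in a smooth projective variety on which $\rho$ is a morphism to $\mathbb P^1$.

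The closure of $\mathcal X_0$ meets $\{\rho=\infty\}$. The intersection is semi-algebraic over $\mathbb Q$, so it contains an algebraic point. Near that point, $\mathcal X_0$ contains an open orthant. Blow up the corresponding closed point and remove the strict transform of the boundary. The directions pointing into the orthant are accessible points of the exceptional divisor $E$. Lift a transcendence basis of $\mathbb Q(E)$ to fractions $a_j/b$, and multiply all the $a_j$ and $b$ by a large power of $\rho$. This gives a chart.

*From volumes to charts.* Suppose $\operatorname{vol}(E)>\nu>0$. By Theorem 13, some finitely generated graded subalgebra $W_\bullet\subset R_\bullet(E)$ also has volume greater than $\nu$, and we may assume $1\in W_1$. Choose $k$ with $W_{jk}=W_k^j$ for all $j$. A basis of $W_k$ maps $E$ dominantly to an affine variety with Hilbert function $j\mapsto\dim W_{jk}$. This variety has dimension $m-1$ and degree greater than $\nu k^{m-1}$. Hence lifts $a_j$ of $m-1$ general elements of $W_k$, together with $b=1$, form a chart with $\mu>\nu k^{m-1}$.

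*From charts to volumes.* Take a chart of type $(k_0,\mu)$. The $N$-th powers of its polynomials form a chart of type $(k_0N,S)$, where $S=\mu N^{m-1}$. Write $u$ for the functions of this new chart.

The elements of $\mathbb Q[x,1/\rho]$ with no pole along $E$ generate the field $\mathbb Q(E)$. Indeed, let $h=-\operatorname{ord}_E\rho$, and let $g_1,g_2$ be polynomials of the same order $o$. Then $g_1/g_2$ is the quotient of $g_1g_2^{h-1}\rho^o$ and $g_2^h\rho^o$, both of order zero. So some $\theta\in\mathbb Q[x,1/\rho]$ restricts to a primitive element of $\mathbb Q(E)$ over $\mathbb Q(u)$.

By Theorem 14, we can choose $c$ in Lemma 8 so that $\alpha$ has degree $S$. With $k=k_0N+2$, Lemma 8(2) gives $\omega(\mathcal X)\ge S/k^{m-1}$. The right side tends to $\mu/k_0^{m-1}$ as $N\to\infty$, which proves (1). For (2), start from a chart with $\mu>\nu k_0^{m-1}$, take $N$ large, and scale $v$ by an integer to clear denominators. ∎

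## 3 Upper bounds on the infimum

### 3.1 A divisor attached to an unattained infimum

Here we allow $m=1$, in which case a divisor at infinity is a closed point.

**Proposition 10.** *There is a closed semi-algebraic subset $\mathcal X'\subset\mathcal X$, defined over $\mathbb Q$ and of dimension less than $m$, and for each main component $V$ there are derivations $\partial_1,\dots,\partial_{m-1}$ of $\mathbb Z[x]$ and a polynomial $b\in\mathbb Z[x]$, nonzero on $V$, with the following property.*

*Suppose that $F$ has a finite unattained infimum $f^*$ over $\mathcal X$, and that $\inf_{\mathcal X'}F>f^*$. Then some $V$ has a divisor at infinity $E$ on which the functions $u_j=\partial_jF/b$ restrict to a transcendence basis, and $F$ restricts to a root of the minimal polynomial of $f^*$.*

*Proof.* The function $\rho$ is transcendental on each main component $V$. Choose rational linear forms $\ell_1,\dots,\ell_{m-1}$ such that $(\ell,\rho)$ is a transcendence basis of every $\mathbb Q(V)$. Taking partial derivatives in this basis, write $\rho\,\partial x_i/\partial\ell_j=a_{ij}/b$ with integer polynomials $a_{ij},b$. Set $\partial_j=\sum_ia_{ij}\,\partial/\partial x_i$. Then $u_j=\rho\,\partial F/\partial\ell_j$ on $V$.

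Let $\mathcal X_V$ be the set of smooth real points of $V$ near which $\mathcal X$ coincides with $V(\mathbb R)$, the functions $(\ell,\rho)$ are local coordinates, and $b\ne0$. For a large integer $R_0$, let $\mathcal X'$ be the closure of $(\mathcal X\cap\{\rho>R_0\})\setminus\bigcup_V\mathcal X_V$. Its dimension is less than $m$.

*Tilting.* For large $R$, the set $\mathcal X\cap\{\rho=R\}$ is compact and nonempty. The minimum of $F$ on it is semi-algebraic in $R$, so it has a limit. This limit is $f^*$, because minimizing sequences tend to infinity. For $c\in(0,1)^{m-1}$, let $\xi(c,R)$ be the lexicographically least minimizer of
$$F-\frac1R\sum_jc_j\ell_j\qquad\text{on }\mathcal X\cap\{\rho=R\}.$$
The perturbation is $\mathcal O(R^{-1/2})$, so $F(\xi(c,R))\to f^*$ uniformly in $c$. In particular, $\xi(c,R)\notin\mathcal X'$ for large $R$.

By cylindrical decomposition, $\xi$ is continuous on some set $U\times(R_1,\infty)$, with $U$ an open ball, and takes its values there in a single $\mathcal X_V$. The first-order conditions read
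$$u(\xi(c,R))=c,\qquad\rho(\xi(c,R))=R.\tag{1}$$
Hence $\mathbb Q(V)$ is a finite extension of $\mathbb Q(u,\rho)$.

*The divisor.* Let $\pi:\overline Y\to\mathbb A^{m-1}\times\mathbb P^1$ be the normalization in $\mathbb Q(V)$, which is a finite morphism. There is a Zariski open set $\Omega$ of the target, meeting $\{\rho=\infty\}$, over which the following hold:

- $\overline Y$ is smooth;
- the reduced preimage of $\{\rho=\infty\}$ is étale over $\mathbb A^{m-1}$;
- the complement of this preimage is the open subset $\{b\neq0,\ (u,\rho)\in\Omega\}$ of $V$.

Pick $c_0\in U$ with $(c_0,\infty)\in\Omega$. At each real point over $(c_0,\infty)$ there are analytic coordinates $(u,z)$ with $1/\rho=\pm z^e$ for some $e\geq 1$. Shrink $U$ around $c_0$ and enlarge $R_1$. Since $\pi$ is proper, the real preimage of $U\times(R_1,\infty)$ is then a disjoint union of half-neighborhoods $\{\pm z>0\}$, each mapped homeomorphically by $\pi$.

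By (1), $\xi$ is a continuous section of $\pi$, so it parametrizes one of them. The component $E$ of $\{\rho=\infty\}$ that bounds this half-neighborhood is a divisor at infinity, and $u|_E$ is a transcendence basis. Finally, $F$ tends to $f^*$ from one side along an open subset of $E(\mathbb R)$. So $F$ has no pole along $E$, and $F|_E$ annihilates the minimal polynomial of $f^*$. ∎

### 3.2 Bounding the degree and the bitsize

We prove the upper bound of Theorem 1, and Theorem 2(1). If $\inf_{\mathcal X'}F=f^*$, then $f^*$ is an unattained infimum over $\mathcal X'$, whose dimension at infinity lies between $1$ and $m-1$. That case is handled by induction on $m$.

Otherwise, take $E$ from Proposition 10, and put $D=[\mathbb Q(f^*):\mathbb Q]$ and $\mu=[\mathbb Q(E):\mathbb Q(u)]$. Then $D\le\mu$. Let $k=d+\mathcal O(1)$ bound the degrees of $b$ and of the $\partial_jF$.

*The order of growth.* The valuation $\operatorname{ord}_E$ is a place of degree $\mu$ of the one-variable function field $\mathbb Q(V)/\mathbb Q(u)$. For a nonzero polynomial $g$ on $V$ with $\operatorname{ord}_Eg\ne0$, Bézout's inequality gives
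$$\mu\,|\operatorname{ord}_Eg|\le[\mathbb Q(V):\mathbb Q(u,g)]\le\delta\,k^{m-1}\deg g.\tag{2}$$
Taking for $g$ a coordinate with a pole, we get $D\le\delta k^{m-1}$. By induction, $D_{\mathcal X}(d)=\mathcal O(d^{m-1})$ for all $m\ge1$. For $m\ge2$, it follows that $D_{\mathcal X'}(d)=\mathcal O(d^{m-2})$.

*The constant.* Let $m\ge2$. We may assume that $D\ge\omega(\mathcal X)d^{m-1}$. Since $\omega(\mathcal X)>0$, inequality (2) with $g=b$ bounds $|\operatorname{ord}_Eb|$ by an integer $L$ that depends only on $\mathcal X$. The polynomials $\rho^L\partial_jF$ and $\rho^Lb$ therefore form a chart of type $(k+2L,\mu)$. Apply Lemma 8(2) with $\theta=F$. The number $\alpha$ is a conjugate of $f^*$, so
$$D\le\omega(\mathcal X)(k+2L+2)^{m-1}=\omega(\mathcal X)d^{m-1}+\mathcal O(d^{m-2}).$$

*The bitsize.* Let $m\ge1$. On the fixed variety $\{(x_0,x):x\in V,\ x_0b(x)=1\}$, the functions $u_j=x_0\partial_jF$ are polynomials of degree $d+\mathcal O(1)$ and bitsize $\tau+\mathcal O(\lg(d+1))$. Since $\rho$ has degree $2$, Theorem 15 gives a nonzero integer polynomial $\Pi$ of bitsize $\mathcal O(d^{m-1}(\tau+d))$ with $\Pi(u,\rho,F)=0$.

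Divide this relation by its highest power of $\rho$ and restrict it to $E$. We obtain $\Pi_0(u,F)|_E=0$, where $\Pi_0$ is the leading coefficient of $\Pi$ in $\rho$. The $u_j|_E$ are algebraically independent over the number field $\mathbb Q(F|_E)$. Hence every coefficient of $\Pi_0$, viewed as a polynomial in $u$, vanishes at $f^*$. Cauchy's root bounds, applied to a nonzero coefficient, prove Theorem 2(1). ∎

## 4 Lower bounds from charts at infinity

Fix $0<\nu<\omega(\mathcal X)$ and the data $k,v,w,\theta,\alpha,S$ of Proposition 9(2). Constants in this section may depend on these data. Since $\rho$ divides $v_1$, for each $j$ the function $v_1^{2M}\theta^j$ is a polynomial once $M$ is large.

**Lemma 11.** *Let $\Psi\in\mathbb Q[t_1,\dots,t_{m-1},T]$ be such that $\Psi(v,\theta)$ is a polynomial. Suppose that $\Psi$ attains its global minimum $\psi$ at a point with $T=\alpha$, and at no point with $t_1=0$. Then the infimum of $F=\Psi(v,\theta)+w^2$ over $\mathcal X$ is $\psi$, and it is not attained.*

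*Proof.* Clearly $F\ge\psi$. Equality at a point would force $w=0$, hence $v_1=0$, at a minimizer of $\Psi$. Now let $(t,\alpha)$ be a minimizer. Along the sequence of Lemma 8(1) we have $w=v_1/\rho\to0$, so $F\to\psi$. ∎

Let $\chi\in\mathbb Z[T]$ be the minimal polynomial of $\alpha$. Choose $\sigma\in\mathbb Q[T]$ with $\sigma\chi'\equiv1\pmod\chi$, and put $J=T-\sigma\chi$. Then
$$J\equiv T,\qquad J'\equiv0\pmod\chi.\tag{3}$$

### 4.1 Infima of large degree

Choose a rational number $r$ that is closer to $\alpha$ than to any other real root of $\chi$, and is not the midpoint of two complex roots. Then $\beta=(\alpha-r)^2$ is positive and generates $\mathbb Q(\alpha)$.

The function $(\beta-(J-r)^2)/\chi^2$ is bounded above on $\mathbb R$. Indeed, by (3) its numerator has a double zero at $\alpha$ and is negative at the other real roots of $\chi$, and the function is at most $\beta/\chi^2$ everywhere. So, for a large integer $\lambda$, the polynomial $A=(J-r)^2+\lambda\chi^2$ satisfies $\min_{\mathbb R}A=A(\alpha)=\beta$.

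Fix $M\ge1$ such that $v_1^{2M}A(\theta)$ is a polynomial. For an even $e>2M$ and $p\in\mathbb R_{>0}^{m-1}$, consider
$$\Psi=\sum_j(t_j^e-p_jt_j)+t_1^{2M}A(T).$$
Its minimum $\psi(p)$ is that of the strictly convex function $\Psi(\cdot,\alpha)$. All its minimizers have the same first part $t=t(p)$. This vector has positive entries, is analytic in $p$, and is determined by
$$p_1=et_1^{e-1}+2M\beta t_1^{2M-1},\qquad p_j=et_j^{e-1}\quad(j\ge2).\tag{4}$$

The field $\mathbb Q(p,\psi)$ is algebraic over $\mathbb Q(p)$, so it is closed under the derivations $\partial/\partial p_j$. It therefore contains $t_j=-\partial\psi/\partial p_j$. It then also contains
$$\beta=t_1^{-2M}\Big(\psi-\sum_j(t_j^e-p_jt_j)\Big).$$
Thus $\mathbb Q(p,\psi)=\mathbb Q(\alpha)(t)$. By (4), this field has degree $S(e-1)^{m-1}$ over $\mathbb Q(p)$.

By Theorem 14, there is a positive rational $p$ for which the number $\psi(p)$ has degree $S(e-1)^{m-1}$. For large $d$, let $e$ be the largest even integer with $ek\le d$. Lemma 11, after clearing denominators, gives
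$$D_{\mathcal X}(d)\ge S(e-1)^{m-1}\ge(\nu-o(1))\,d^{m-1}.$$
Letting $\nu\to\omega(\mathcal X)$ completes the proof of Theorem 1. ∎

### 4.2 Small infima

We prove Theorem 2(2). Take $\nu>2^{m-1}\gamma$, and let $H$ be a large integer. By Dirichlet's box principle, there are integers $p_0,\dots,p_{S-1}$, not all zero and bounded by $H$ in absolute value, such that $\beta:=\sum p_i\alpha^i$ is $\mathcal O(H^{1-S})$.

The norm of $\beta$ is a nonzero rational number with bounded denominator, and every conjugate of $\beta$ is $\mathcal O(H)$. Hence $|\sum p_i\alpha'^i|$ is at least a constant times $H$ for every root $\alpha'\ne\alpha$ of $\chi$. Put $B=\sum p_iJ^i$. By (3), $B(\alpha')=\sum p_i\alpha'^i$ at every root of $\chi$, and $B'=\chi\widetilde B$, where $\widetilde B$ has coefficients $\mathcal O(H)$.

Write $\xi=(t_1-1,t_2,\dots,t_{m-1})$. For $e\ge2$, set
$$\Psi=t_1^{2M}\big[(\xi_1-B(T))^2+H^2\chi(T)^2\big]+\sum_{j=1}^{m-2}(\xi_{j+1}-\xi_j^e)^2+\xi_{m-1}^{2e}.$$
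Here $M$ is a constant, independent of $H$ and $e$, that makes $\Psi(v,\theta)$ a polynomial. At $\xi_j=\beta^{e^{j-1}}$ and $T=\alpha$, the value of $\Psi$ is $\varepsilon^2$, where $\varepsilon=|\beta|^{e^{m-1}}$.

Consider any point with $\Psi\le\varepsilon^2$. The following estimates are uniform in $e$. We have $|\xi_{m-1}|^e\le\varepsilon$ and $|\xi_j|^e\le|\xi_{j+1}|+\varepsilon$, so descending induction gives $|\xi_j|\le2|\beta|^{e^{j-1}}$. Thus $t_1$ is close to $1$, while $B(T)=\mathcal O(1)$ and $\chi(T)=\mathcal O(1/H)$. So $T$ is within $\mathcal O(1/H)$ of a real root $\alpha'$ of $\chi$. Between $T$ and $\alpha'$ we have $B'=\mathcal O(1)$, hence $B(\alpha')=\mathcal O(1)$. This forces $\alpha'=\alpha$.

The set $\{\Psi\le\varepsilon^2\}$ is therefore compact, and $\Psi$ has a global minimum $\psi$. At a minimizer, the equation $\partial\Psi/\partial T=0$ reads
$$\chi(T)\,\big[H^2\chi'(T)-(\xi_1-B(T))\widetilde B(T)\big]=0.$$
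The first term in the bracket has order $H^2$ and the second is $\mathcal O(H)$. Hence $T=\alpha$. Moreover $\psi>0$, since $\psi=0$ would give $\xi=0$ and then $\beta=0$. So Lemma 11 applies, with $0<\psi\le\varepsilon^2$.

A fixed integer multiple of the resulting $F$ has integer coefficients and bitsize at most $2\lg H+\mathcal O(e)$. For large $d$, take $e=\lfloor d/2k\rfloor$, so that $\deg F\le d$. Take $H$ as large as this bitsize estimate allows. Then
$$\lg(1/f^*)\ge(S-1)\,e^{m-1}(\tau-\mathcal O(d))\ge\nu\,(d/2)^{m-1}(\tau-\mathcal O(d)).$$
This exceeds $\gamma d^{m-1}\tau$ when $\tau\ge Cd$ and $C$ is large. ∎

## 5 Computing the volume at infinity

### 5.1 The generic case

*Proof of Theorem 3.* Let $\overline V\subset\mathbb P^n$ be defined by the homogenizations of $g_1,\dots,g_r$, and let $E$ be its section by the hyperplane at infinity. Then $E$ is a smooth complete intersection of positive dimension, hence geometrically irreducible, and $\overline V$ is smooth along $E$. Every component of $\overline V$ has dimension at least $n-r$ and so contains $E$. Thus $\overline V$ is irreducible, of dimension $n-r$ and degree $\deg g_1\cdots\deg g_r$.

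Let $q$ be a limit direction of an unbounded sequence in $\mathcal X$. At $q$, the leading forms of the equations vanish and those of the inequalities are nonnegative. By transversality, we can move $q$ so that the former still vanish and the latter are positive. Then $q$ defines an accessible point of $E$. Hence $m=n-r$ and $\delta=\deg\overline V$. General rational linear forms $a_1,\dots,a_{m-1},b$ give a chart of type $(1,\delta)$. Proposition 9(1) and Lemma 6 yield $\omega(\mathcal X)=\delta$. ∎

### 5.2 Funnels

Let $W\subset\mathbb A^{n-1}$ be a smooth closed subvariety of dimension $m-1$. Let $Z\subsetneq W$ be a smooth closed subvariety, with ideal $I\subset\mathbb Q[W]$. Let $Z_0\subset Z(\mathbb R)$ be a compact semi-algebraic set, defined over $\mathbb Q$, with nonempty interior in $Z(\mathbb R)$. The associated *funnel* is
$$\mathcal X=\{(x,y)\in W(\mathbb R)\times[1,\infty):\operatorname{dist}(x,Z_0)\le1/y\}.$$
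Write $Q_l\subset\mathbb Q[W]$ for the restrictions of the polynomials of degree at most $l$.

**Proposition 12.** *For a funnel,*
$$\omega(\mathcal X)=\lim_{d\to\infty}\frac{m!\,N_d}{d^m},\qquad\text{where }N_d=\sum_{l=0}^d\dim Q_l/(Q_l\cap I^{d-l}).$$

*Proof.* The only main component is $V=W\times\mathbb A^1$. Put $z=1/y$, and let $Y=\operatorname{Spec}\mathbb Q[W][z,Iy]$ be the deformation to the normal cone. It is smooth, and $E=\{z=0\}$ is the normal bundle of $Z$. The zero vector at an interior point of $Z_0$ is accessible.

A polynomial $\sum_j\phi_jy^j$ has no pole along $E$ exactly when $\phi_j\in I^j$ for all $j$. It vanishes on $E$ exactly when $\phi_j\in I^{j+1}$ for all $j$. Since $P_d=\bigoplus_lQ_ly^{d-l}$, we get
$$\dim P_d/B_d(E)=N_d,\qquad\dim R_d(E)=N_{d+1}-N_d.$$
So the limit in the statement exists and equals $\operatorname{vol}(E)$.

The elements of $B_d(E)$ are bounded on $\mathcal X$. They therefore have no pole along any divisor at infinity $E'$. Lemma 6 gives $\sum_{j<d}\dim R_j(E')\le N_d$, and hence $\operatorname{vol}(E')\le\operatorname{vol}(E)$. ∎

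*Proof of Theorem 4(1).* Let $\mathcal E$ be the elliptic curve $\eta^2=\xi^3+1$, with origin $O$, and let $\mathcal A=\mathcal E\times\mathcal E$. Consider $\Gamma_1=\{O\}\times\mathcal E$, $\Gamma_2=\mathcal E\times\{O\}$ and the diagonal $\Delta$. These curves have square $0$ and pairwise intersections $1$. The divisor $L_0=3\Gamma_1+4\Gamma_2$ is very ample. So is $L_1=L_0+2\Delta$, because $2\Delta$ is base point free. We have $h^0(L_0)=12$ and $h^0(L_1)=26$.

Let $\mathcal A^\circ=\mathcal A\setminus\operatorname{supp}L_1$ and $W=\mathcal A^\circ\times\mathbb A^1$, with last coordinate $t$. Embed $W$ in $\mathbb A^{37}$ by a basis of $\mathcal L(L_1)$ modulo constants and a basis of $t\,\mathcal L(L_0)$. Put $G=\{(0,1)\}\times\mathcal E$ and $Z=(G\cap\mathcal A^\circ)\times\mathbb A^1$. Any admissible $Z_0$ gives a funnel $\mathcal X\subset\mathbb R^{38}$ with $m=4$.

Here $Q_l=\bigoplus_{i\le l}\mathcal L(L_0)^i\mathcal L(L_1)^{l-i}t^i$. We compare it with the larger space
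$$\widetilde Q_l=\bigoplus_{i\le l}\mathcal L\big(iL_0+(l-i)L_1\big)\,t^i.$$
Let $M=2L_0+2L_1$. By §A.3(c),
$$\mathcal L\big(iL_0+(l-i)L_1\big)\subset\mathcal L\big(M+iL_0+(l-i)L_1\big)=\mathcal L(M)\,\mathcal L(L_0)^i\mathcal L(L_1)^{l-i}.$$
Also $\mathcal L(M)\subset Q_{l_0}$ for some $l_0$, because its elements are regular on $\mathcal A^\circ$. Thus $Q_l\subset\widetilde Q_l\subset Q_{l+l_0}$. Replacing $Q_l$ by $\widetilde Q_l$ turns $N_d$ into a number between $N_d$ and $N_{d+l_0}$, so the limit is unchanged.

Write $iL_0+(l-i)L_1=lL_\lambda$, where $L_\lambda=L_0+2\lambda\Delta$ and $\lambda=1-i/l$. Then
$$p:=\tfrac12L_\lambda^2=12+14\lambda,\qquad q:=L_\lambda\cdot G=4+2\lambda.$$
For $1\le l\le d$ and $j=d-l$, we claim that
$$h^0(lL_\lambda)-h^0(lL_\lambda-jG)=\min(l^2p,\ jlq)+\mathcal O(d).$$
If $(lL_\lambda-jG)^2\ne0$, this holds without an error term by §A.3(a),(b). If the square is zero, then $h^0(lL_\lambda-(j+1)G)=0$, and restriction to $G$ gives $h^0(lL_\lambda-jG)\le lq$. This proves the claim.

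We sum over $i$ and $l$, and put $\sigma=l/d$. Proposition 12 gives
$$\omega(\mathcal X)=24\int_0^1\!\!\int_0^1\sigma^2\min\big(\sigma p,(1-\sigma)q\big)\,d\sigma\,d\lambda=2\int_0^1\Big(q-\frac{q^4}{(p+q)^3}\Big)d\lambda.$$
With $s=1+\lambda$ we have $p+q=16s$ and $q=2(1+s)$. Therefore
$$\omega(\mathcal X)=10-\frac1{128}\int_1^2\frac{(1+s)^4}{s^3}\,ds=10-\frac1{128}\Big(\frac{63}8+6\ln2\Big)=\frac{10177-48\ln2}{1024}.$$
Theorem 1 finishes the proof. The value is transcendental because $\ln2$ is. ∎

*Proof of Theorem 4(2).* This is the funnel with $W=\mathbb A^2$, $Z=\{\alpha_1,\dots,\alpha_r\}$ and $Z_0=\{\alpha\}$. On the blow-up of $\mathbb P^2$ at $Z$, let $\Lambda$ be the class of a line and $\Xi$ the sum of the exceptional curves. Then $\dim(Q_l\cap I^j)=h^0(l\Lambda-j\Xi)$, which is monotone in $l$ and in $j$.

Put $D_\sigma=\sigma\Lambda-(1-\sigma)\Xi$, and let $\operatorname{Vol}$ denote the usual volume of divisors, which is continuous [15, §2.2]. Proposition 12 and dominated convergence give
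$$\omega(\mathcal X)=3\int_0^1\big(\sigma^2-\operatorname{Vol}(D_\sigma)\big)\,d\sigma.$$
By Riemann–Roch, $\operatorname{Vol}(D_\sigma)\ge\max(0,D_\sigma^2)$. Hence
$$\omega(\mathcal X)\le3\int_0^1\min\big(\sigma^2,r(1-\sigma)^2\big)\,d\sigma=\frac r{(1+\sqrt r)^2},$$
with equality exactly when $\operatorname{Vol}(D_\sigma)=\max(0,D_\sigma^2)$ for all $\sigma$.

Let $\sigma_0=\sqrt r/(1+\sqrt r)$. The condition on curves in the statement says that $D_{\sigma_0}$ is nef. If it is, then $D_\sigma$ is nef for $\sigma\ge\sigma_0$ and has volume zero for $\sigma\le\sigma_0$, so equality holds. Conversely, by Zariski decomposition, a big class whose volume equals its square is nef. So equality makes $D_\sigma$ nef for all $\sigma>\sigma_0$, and hence for $\sigma=\sigma_0$. ∎

## A Auxiliary results

### A.1 Graded linear series

**Theorem 13** (Chen and Ikoma [3]). *Let $\mathbb K$ be a finitely generated extension of $\mathbb Q$. Let $\bigoplus_dR_dT^d\subset\mathbb K[T]$ be a graded $\mathbb Q$-subalgebra with $1\in R_1$. Assume that it lies in a finitely generated graded subalgebra with finite-dimensional pieces. Let $\kappa$ be the transcendence degree of the field generated by the $R_d$. Then $\kappa!\dim R_d/d^\kappa$ has a finite limit. This limit is the supremum of the corresponding limits for the finitely generated graded subalgebras with the same $\kappa$.*

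### A.2 Specialization and implicitization

**Theorem 14** (Hilbert; see [14, Ch. 9]). *Let $P\in\mathbb Q(c_1,\dots,c_l)[T]$ be monic and irreducible. The points $c\in\mathbb Q^l$ at which $P$ is defined and remains irreducible over $\mathbb Q$ are dense in $\mathbb R^l$.*

**Theorem 15** ([5, Theorem 0.4 of the arXiv version]). *Let $V$ be an affine variety of dimension $m$. Let $q_1,\dots,q_{m+1}$ be nonconstant integer polynomials, of degrees $d_j$ and bitsizes $\tau_j$, that map $V$ onto a dense subset of a hypersurface. Then the primitive square-free equation of this hypersurface has bitsize at most*
$$d_1\cdots d_{m+1}\Big(C_V+\deg V\sum_j\frac{\tau_j}{d_j}\Big),$$
*where $C_V$ depends only on the embedded variety $V$.*

### A.3 Divisors on an abelian surface

Facts (a) and (b) are standard [16].

(a) If $L^2>0$ and $L\cdot G>0$ for some curve $G$, then $L$ is ample. An ample $L$ has no higher cohomology, and $h^0(L)=L^2/2$.

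(b) Effective divisors are nef. Hence $L^2<0$ implies $h^0(L)=0$.

(c) If $L$ is very ample and $M-2L$ is ample, then $\mathcal L(M)\,\mathcal L(L)=\mathcal L(M+L)$. Indeed, (a) gives $H^1(M-L)=H^2(M-2L)=0$, so the Castelnuovo–Mumford lemma [15, §1.8] applies.
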